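# A SHORT PROOF OF AMSTUTZ'S THEOREM ON THE ACCUMULATION POINTS OF A LEVEL SET METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of Amstutz's theorem on the level set method driven by the topological derivative. The setting is the original one: a planar Poisson problem with a binary source, an exact line search, and a regular search direction depending continuously on the control. An accumulation point whose zero set is regular and lies inside the domain is shown to satisfy the geometrical optimality condition. It defines a global minimizer if, moreover, a certain quotient attains its maximum only on a negligible set disjoint from the interface. This last hypothesis is weaker than the original one. The proof uses neither shape derivatives nor the coarea formula. As in the original theorem, the existence of accumulation points is not asserted.

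*2020 Mathematics Subject Classification.* 49K20, 49M05, 49Q10, 49Q12.

*Key words and phrases.* Topology optimization, level set method, topological derivative, line search.

## 1. Introduction

Level set methods encode a shape by the sign of a function defined on a fixed domain. In their classical form [7, 1] this function is transported by a Hamilton–Jacobi equation, which moves existing boundaries but is not meant to create holes. Amstutz and Andrä [3] proposed instead to combine the level set function, at each iteration, with the topological derivative [9] of the objective functional. Boundaries are then moved and holes are created by a single update. Variants of this scheme are discussed in [4].

For a model problem with a binary source term, Amstutz [2, Theorem 7.1] proved that nondegenerate accumulation points of the method satisfy the optimality conditions. His argument has three substantial parts:

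- a formula for differentiating integrals over moving level sets, established in an appendix by means of the coarea formula;
- a description of the holes that nucleate, under a quadratic decay assumption;
- a verification that the perturbed interfaces remain regular.

We know of no other proof of this theorem. Schulz [8, Theorem 2.9] has recently given a shorter derivation of the differentiation formula in an abstract setting, again through the coarea formula. Wachsmuth [10] obtains minimizing sequences for a related problem, but with a different algorithm, which selects the sets to be switched directly and is related to the early work [5].

The present paper shows that all three parts can be avoided. The theorem requires only one good trial step, and this is found as follows.

1. If the sensitivity is nonzero somewhere on the interface, a small step $t$ gains at least a multiple of $t$, while the remainder is $O(t^{3/2})$. Bounds on the area of a thin layer suffice, and no derivative is computed.
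2. When a hole nucleates, we apply the convexity inequality at the *new* control. Signs alone then show that the objective decreases.
3. In both cases a whole interval of steps is successful. All but countably many of them give a level set function whose zero set is negligible, and nothing more is needed to pass to the limit.

The result, Theorem 7.2, contains [2, Theorem 7.1], with two conventions implicit in the proof of that theorem made explicit (Remark 4.2). The quadratic decay assumption and the requirement that the interface have positive length are removed.

Several ingredients come from [2] and are proved again here: the expansion of Lemma 3.1, the sign property (5.1), the quotient $\zeta_\psi$ together with the use of its superlevel sets, and the final subsequence argument. The last one is classical for descent methods [11]. Comparing a first order gain with a superlinear remainder is also done in [2, 8, 10], and the order $t^{3/2}$ appears in [8]. The countability argument is a standard device of measure theory.

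Sections 2 to 4 set out the problem, the optimality conditions and the algorithm. The two kinds of descent are obtained in Sections 5 and 6, and the theorem is deduced in Section 7.

## 2. Problem statement

Let $D\subset\mathbb R^2$ be a bounded Lipschitz domain and let $\Gamma_D\subset\partial D$ have positive length. The space $\mathcal V$ consists of the functions of $H^1(D)$ whose trace vanishes on $\Gamma_D$. The connectedness of $D$ serves only to ensure the Poincaré inequality in $\mathcal V$.

Fix real numbers $u^+<u^-$ and $\nu$, and a target $y^\dagger\in L^2(D)$. We put $b=u^--u^+>0$. The set of controls $\mathcal E$ consists of the measurable maps from $D$ to $\{u^+,u^-\}$. The state $y_u\in\mathcal V$ of a control $u$ is defined by
$$\int_D\nabla y_u\cdot\nabla\eta\,dx=\int_D u\eta\,dx\qquad\forall\eta\in\mathcal V,\tag{2.1}$$
and the functional to be minimized over $\mathcal E$ is
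$$j(u)=\frac12\int_D(y_u-y^\dagger)^2dx+\nu\int_D u\,dx .$$

We write $|A|$ for the Lebesgue measure of $A$, and call $A$ negligible if $|A|=0$. Brackets denote the set where a condition holds. For functions continuous on $\bar D$, sets such as $[\psi=0]$ are taken in $\bar D$.

## 3. Optimality conditions

The adjoint state $z_u\in\mathcal V$ and the sensitivity $g_u$ are given by
$$\int_D\nabla z_u\cdot\nabla\eta\,dx=-\int_D(y_u-y^\dagger)\eta\,dx\quad\forall\eta\in\mathcal V,\qquad g_u=\nu-z_u.\tag{3.1}$$
Since $\Delta g_u\in L^2(D)$, interior regularity [6, Theorem 8.8] gives $g_u\in H^2_{\rm loc}(D)$. In particular $g_u$ is continuous in $D$.

**Lemma 3.1.** *There is a constant $K$ such that, for all $u,v\in\mathcal E$,*
$$0\le j(v)-j(u)-\int_D g_u(v-u)\,dx\le K\,|[u\ne v]|^{3/2}.\tag{3.2}$$

*Proof.* Let $w=y_v-y_u$. By (3.1) and (2.1),
$$\int_D(y_u-y^\dagger)w\,dx=-\int_D\nabla z_u\cdot\nabla w\,dx=-\int_D z_u(v-u)\,dx.$$
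Expanding the square in $j(v)$ thus shows that the middle term of (3.2) equals $\frac12\|w\|_{L^2}^2$. The Poincaré inequality, (2.1) and the imbedding $H^1(D)\subset L^4(D)$ yield
$$\|w\|_{H^1}^2\le C\int_D(v-u)w\,dx\le C'\|v-u\|_{L^{4/3}}\|w\|_{H^1}.$$
We conclude with $\|v-u\|_{L^{4/3}}=b\,|[u\neq v]|^{3/4}$. $\square$

It follows that $j$ is continuous on $\mathcal E$ for the $L^1$ norm. Exchanging $u$ and $v$ in the left inequality of (3.2), we also get
$$j(v)-j(u)\le\int_D g_v(v-u)\,dx.\tag{3.3}$$

A function $\psi\in C(\bar D)$ represents the control $u_\psi$ equal to $u^+$ on $[\psi\ge0]$ and to $u^-$ on $[\psi<0]$. We abbreviate $j(u_\psi)$ to $j(\psi)$ and $g_{u_\psi}$ to $g_\psi$. The *geometrical* optimality condition is
$$g_\psi(x)=0\quad\text{for all }x\in D\text{ such that }\psi(x)=0,\tag{3.4}$$
and the *topological* optimality condition is
$$\psi(x)g_\psi(x)\ge0\quad\text{for all }x\in D.\tag{3.5}$$
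These are conditions (5.1) and (4.2) of [2]. If (3.5) holds and $[\psi=0]$ is negligible, then $g_\psi(v-u_\psi)\ge0$ a.e. for every $v\in\mathcal E$. By (3.2), $u_\psi$ is then a global minimizer.

## 4. Description of the algorithm

Let $\mathcal S_\sigma$ be the unit sphere of $H^\sigma(D)$. Throughout the paper we work under the following hypothesis, which is Assumption 4.2 of [2].

**Assumption 4.1.** For some $\sigma>2$, there is a map $u\in\mathcal E\mapsto\tilde g_u\in\mathcal S_\sigma$, continuous from $L^1(D)$ to $H^\sigma(D)$, such that $\operatorname{sign}\tilde g_u=\operatorname{sign}g_u$ at every point of $D$.

We write $\tilde g_\psi$ for $\tilde g_{u_\psi}$. As $\sigma>2$, the space $H^\sigma(D)$ is continuously imbedded in $C^1(\bar D)$. The class of regular level set functions is
$$\mathcal G=\{\psi\in H^\sigma(D):\ [\psi=0]\subset D,\ \nabla\psi\ne0\text{ on }[\psi=0]\}.$$

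For $\psi,\varphi\in\mathcal S_\sigma$ forming an angle $\theta\in(0,\pi)$, the arc from $\psi$ to $\varphi$ is
$$C_\kappa(\psi,\varphi)=\frac{\sin((1-\kappa)\theta)\,\psi+\sin(\kappa\theta)\,\varphi}{\sin\theta},\qquad\kappa\in[0,1].$$
If $\varphi=\pm\psi$, we take $C_0(\psi,\varphi)=\psi$ and $C_\kappa(\psi,\varphi)=\varphi$ for $\kappa>0$. The line search is applied to the lower semicontinuous envelope of $j$ in $H^\sigma(D)$,
$$\tilde j(\psi)=\liminf_{\varphi\to\psi}j(\varphi).$$

**Algorithm.** Start from $\psi_0\in\mathcal S_\sigma$. As long as $\psi_n$ violates (3.5), set
$$\psi_{n+1}=C_{\kappa_n}(\psi_n,\tilde g_{\psi_n}),\qquad\text{where}\quad\kappa_n\in\operatorname*{argmin}_{\kappa\in[0,1]}\ \tilde j\big(C_\kappa(\psi_n,\tilde g_{\psi_n})\big).$$

Every nonzero function $\psi+t\varphi$ with $t\ge0$ is a positive multiple of some $C_\kappa(\psi,\varphi)$. Moreover $j$, and hence $\tilde j$, is unchanged when its argument is multiplied by a positive number. Therefore
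$$\tilde j(\psi_{n+1})\le\tilde j(\psi_n+t\tilde g_{\psi_n})\qquad\text{whenever } t\ge0\text{ and }\psi_n+t\tilde g_{\psi_n}\not\equiv0.\tag{4.1}$$
This is the only property of the update that we shall use. The choice $t=0$ shows that $\tilde j(\psi_n)$ is nonincreasing.

**Remark 4.2.** We have made explicit two conventions on which the proof in [2] relies.

(1) The zero set in the definition of $\mathcal G$ is taken in $\bar D$, so that $\psi$ does not vanish on $\partial D$. This is used in the proof of [2, Proposition A.4].

(2) The null step is always allowed. In [2], $C_\kappa(\psi,-\psi)$ is set to $-\psi$ even for $\kappa=0$, which could force an uphill step. The proof of [2, Theorem 7.1], however, uses that $\tilde j(\psi_n)$ is nonincreasing. Any sequence generated with that convention and having this monotonicity is also generated by the algorithm above.

## 5. Descent by boundary perturbations

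In this section and the next one, $\psi\in\mathcal G$ is fixed. For $t>0$ we put
$$u=u_\psi,\quad g=g_\psi,\quad\tilde g=\tilde g_\psi,\quad v_t=u_{\psi+t\tilde g},\quad\Delta_t=\{x\in D:\ v_t(x)\ne u(x)\}.$$
At a point of $\Delta_t$, either $\psi+t\tilde g<0\le\psi$ or $\psi<0\le\psi+t\tilde g$. Hence
$$\tilde g\ne0\quad\text{and}\quad v_t-u=-b\operatorname{sign}\tilde g\qquad\text{on }\Delta_t,\tag{5.1}$$
and
$$D\cap[\psi\tilde g<0]\cap[\,|\psi|<t|\tilde g|\,]\ \subset\ \Delta_t\ \subset\ [\,|\psi|\le t|\tilde g|\,].\tag{5.2}$$

**Lemma 5.1.** *Let $\psi\in\mathcal G$.*

(1) *We have $|[\,|\psi|\le\varepsilon\,]|=O(\varepsilon)$ as $\varepsilon\downarrow0$. In particular $[\psi=0]$ is negligible.*

(2) *If $U$ is a neighborhood of a zero of $\psi$, there is $c>0$ such that $|U\cap[0<\pm\psi<\varepsilon]|\ge c\varepsilon$ for both signs and all small $\varepsilon>0$.*

*Proof.* Let $\hat x$ be a zero of $\psi$ with, say, $\partial_1\psi(\hat x)\ne0$. By the inverse function theorem, $\hat x$ has arbitrarily small open neighborhoods $W\subset D$ on which
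$$x\mapsto(\psi(x),x_2)\tag{5.3}$$
is a $C^1$ diffeomorphism onto a rectangle $(-r,r)\times I$, with Jacobian bounded and bounded away from zero. For $\varepsilon<r$, the sets $W\cap[0<\pm\psi<\varepsilon]$ and $W\cap[\,|\psi|\le\varepsilon\,]$ are mapped onto rectangles of widths $\varepsilon$ and $2\varepsilon$. Taking $W\subset U$ gives (2). Finitely many sets $W$ cover the compact set $[\psi=0]$, and $|\psi|$ has a positive lower bound on the rest of $\bar D$. This gives (1). $\square$

**Lemma 5.2.** *If $\psi\in\mathcal G$ violates (3.4), then $j(\psi+t\tilde g)<j(\psi)$ for all small $t>0$.*

*Proof.* Some zero of $\psi$ has a neighborhood $U\subset D$ on which $eg\ge m$ and $e\tilde g\ge m$, for some $e\in\{-1,1\}$ and $m>0$. By (5.2),
$$U\cap[0<-e\psi<mt]\ \subset\ \Delta_t\ \subset\ [\,|\psi|\le t\|\tilde g\|_{L^\infty}].$$
Lemma 5.1 provides $c,C>0$ such that $|U\cap\Delta_t|\ge ct$ and $|\Delta_t|\le Ct$ for small $t$. By (3.2) and (5.1),
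$$j(v_t)-j(u)\le-b\int_{\Delta_t}|g|\,dx+K|\Delta_t|^{3/2}\le-bmc\,t+K(Ct)^{3/2},$$
which is negative for small $t$. $\square$

## 6. Descent by topological perturbations

Suppose now that $\psi\in\mathcal G$ satisfies (3.4). Then $-\tilde g/\psi$ has a unique continuous extension $\zeta_\psi$ to $\bar D$. Indeed, near a zero of $\psi$ the coordinates (5.3) give $\tilde g=h(\psi,x_2)$, with $h$ of class $C^1$ and $h(0,\cdot)=0$. The quotient $\tilde g/\psi$ thus agrees with the continuous function $\int_0^1\partial_1h(\tau\psi,x_2)\,d\tau$.

We denote by $M_\psi$ the set of maximum points of $\zeta_\psi$ in $\bar D$, and consider the condition
$$|M_\psi|=0\quad\text{and}\quad M_\psi\cap[\psi=0]=\emptyset.\tag{6.1}$$

The class $\mathcal T$ of [2] consists of the functions $\psi\in\mathcal G$ satisfying (3.4) for which one of the following holds:

- condition (3.5);
- $M_\psi$ is a single point $x^\star$ with $\psi(x^\star)\ne0$, and $\nabla\zeta_\psi(x)\cdot(x-x^\star)\le-\alpha|x-x^\star|^2$ near $x^\star$ for some $\alpha>0$.

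In particular, every element of $\mathcal T$ satisfies (3.5) or (6.1).

**Lemma 6.1.** *If $\psi\in\mathcal G$ satisfies (3.4) and (6.1) but violates (3.5), then $j(\psi+t\tilde g)<j(\psi)$ for all $t$ in a nonempty open interval of $(0,\infty)$.*

*Proof.* Write $\zeta=\zeta_\psi$. Since (3.5) fails, $\lambda=\max_{\bar D}\zeta$ is positive. Let $t>1/\lambda$. From $\psi+t\tilde g=(1-t\zeta)\psi$ we obtain
$$D\cap[\psi\ne0]\cap[\zeta>1/t]\ \subset\ \Delta_t\ \subset\ A_t:=[\zeta\ge1/t].$$
The set $D\cap[\zeta>1/t]$ is open and nonempty, and $[\psi=0]$ is negligible. Hence $|\Delta_t|>0$.

As $t\downarrow1/\lambda$, the compact sets $A_t$ decrease to $M_\psi$. This has two consequences.

- Since $\tilde g=-\lambda\psi$ does not vanish on $M_\psi$, there is $m>0$ such that $|\tilde g|\ge m$ on $A_t$ for $t$ close to $1/\lambda$.
- Since $|M_\psi|=0$, we have $v_t\to u$ in $L^1(D)$. By Assumption 4.1, $\tilde g_{v_t}\to\tilde g$ uniformly.

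For $t$ close to $1/\lambda$, the function $\tilde g_{v_t}$, and with it $g_{v_t}$, therefore has the same nonzero sign as $\tilde g$ at every point of $\Delta_t$. By (3.3) and (5.1),
$$j(v_t)-j(u)\le\int_D g_{v_t}(v_t-u)\,dx=-b\int_{\Delta_t}|g_{v_t}|\,dx<0.\qquad\square$$

## 7. Convergence of the algorithm

**Lemma 7.1.** *If $\varphi_k\to\varphi$ in $H^\sigma(D)$ and $[\varphi=0]$ is negligible, then $u_{\varphi_k}\to u_\varphi$ in $L^1(D)$ and $\tilde j(\varphi_k)\to j(\varphi)$.*

*Proof.* The convergence of $\varphi_k$ is uniform, so $u_{\varphi_k}\to u_\varphi$ at every point where $\varphi\neq0$. The first claim follows by dominated convergence. As the sequence is arbitrary, $j$ is continuous at $\varphi$. Given $\varepsilon>0$, we thus have $|j-j(\varphi)|\le\varepsilon$ on an open ball centered at $\varphi$, and so $|\tilde j-j(\varphi)|\le\varepsilon$ on the same ball. $\square$

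If the algorithm stops, its last iterate satisfies (3.5) by construction. When this iterate is in $\mathcal G$, it also satisfies (3.4), because $g_\psi$ is continuous and $\psi$ changes sign near each of its zeros. It remains to treat infinite sequences.

**Theorem 7.2.** *Under Assumption 4.1, let $\psi^\star\in\mathcal S_\sigma$ be an accumulation point in $H^\sigma(D)$ of a sequence $(\psi_n)$ generated by the algorithm of Section 4.*

(1) *If $\psi^\star\in\mathcal G$, then the geometrical optimality condition (3.4) holds at $\psi^\star$.*

(2) *If $\psi^\star\in\mathcal T$, or if $\psi^\star\in\mathcal G$ satisfies (6.1), then the topological optimality condition (3.5) holds at $\psi^\star$, and $u_{\psi^\star}$ is a global minimizer of $j$ over $\mathcal E$.*

*Proof.* Let $\psi^\star\in\mathcal G$ and set $\psi^t=\psi^\star+t\tilde g_{\psi^\star}$. We claim that
$$j(\psi^\star)\le j(\psi^t)\qquad\text{for all but countably many }t>0.\tag{7.1}$$

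The sets $[\psi^t=0]\setminus[\psi^\star=0]$, $t>0$, are pairwise disjoint, so at most countably many of them have positive measure. Since $[\psi^\star=0]$ is negligible by Lemma 5.1, so is $[\psi^t=0]$ for all the other values of $t$. Fix such a value, and a subsequence $\psi_{n_k}\to\psi^\star$.

Lemma 7.1 and Assumption 4.1 give
$$\varphi_k:=\psi_{n_k}+t\tilde g_{\psi_{n_k}}\to\psi^t\quad\text{in }H^\sigma(D).$$
In particular $\varphi_k\not\equiv0$ for large $k$. By monotonicity and (4.1),
$$\tilde j(\psi_{n_{k+1}})\le\tilde j(\psi_{n_k+1})\le\tilde j(\varphi_k).$$
By Lemma 7.1, the left side tends to $j(\psi^\star)$ and the right side to $j(\psi^t)$. This proves (7.1).

An open interval is uncountable, so (7.1) excludes the conclusions of Lemmas 5.2 and 6.1. The first of these lemmas gives (1). The second one then gives (3.5) whenever (6.1) holds. An element of $\mathcal T$ satisfies (3.5) or (6.1), so (3.5) holds in both cases of (2). Global optimality follows from the observation at the end of Section 3. $\square$

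**Remark 7.3.** (1) The trial functions $\psi^t$ are never required to belong to $\mathcal G$. This is why the geometry of the new holes plays no role.

(2) The set $M_{\psi^\star}$ may meet $\partial D$. The proof of Lemma 6.1 uses only the sign of the sensitivity inside $D$, so no regularity of $g_u$ up to the boundary is needed.

(3) As in [2], the theorem does not assert that accumulation points exist, and it says nothing about those outside $\mathcal G$.
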